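# ORDER-OPTIMAL COMPRESSION OF MARKOV CHAIN OUTPUT FOR BAYES FACTORS OF ANALYTIC FAMILIES OF PRIORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* An importance sampling estimate of a family of Bayes factors is a sum over $N$ posterior draws, recomputed for each value of the hyperparameter. We determine how many of the draws must be kept. Suppose that the hyperparameter ranges over a fixed convex body in $\mathbb R^d$, and that at each draw the log prior, apart from normalizing terms, is holomorphic and bounded by $M\ge1$ on a fixed complex neighborhood of that body. Then, for any likelihood and any $L\ge1$, a positively weighted subsample of size $O(\{L(M+L)\}^{d/2})$ reproduces all the estimates to relative error $e^{-L}$. In the worst case this order cannot be improved, even with signed weights and freely placed points. It is attained by a greedy choice of skeleton points. For natural exponential families of priors, the greedy procedure is also nearly optimal for each data set: it keeps at most $C_d$ times as many points as the smallest quadrature rule with relative error $(e^{-L}/N)^{C_d}$, where $C_d$ depends only on $d$.

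*Key words and phrases:* Bayes factors, control variates, greedy algorithm, importance sampling, Markov chain Monte Carlo, oracle inequality, quadrature.

## 1. Introduction

Let $y$ be data with likelihood $\ell_y(\theta)$, and let $\{\nu_h,\ h\in\mathcal H\}$ be the priors under consideration, where $\mathcal H\subset\mathbb R^d$. Write $m_h=\int\ell_y(\theta)\nu_h(\theta)\,d\theta$ and fix a baseline $h_*$. Sensitivity analysis and empirical Bayes selection both call for the whole surface of Bayes factors $B(h)=m_h/m_{h_*}$. Given Markov chain draws $\theta_1,\ldots,\theta_N$, the usual estimate is

$$
\hat B(h)=\frac1N\sum_{i=1}^N Y_i(h),\qquad Y_i(h)=\frac{\nu_h(\theta_i)}{q(\theta_i)}. \tag{1.1}
$$

For one chain run at the baseline, $q=\nu_{h_*}$. For pooled chains, $q=\sum_s a_s\nu_{h_s}/b_s$, where $a_s$ is the fraction of draws taken at $h_s$ and $b_s$ is $B(h_s)$ or an estimate of it (Kong, McCullagh, Meng, Nicolae and Tan (2003)).

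Doss (2010) observed that evaluating (1.1) can cost far more than running the chains. In his example, twelve million draws took about three minutes to generate, while computing 4,000 Bayes factors from just 1,200 draws took an hour. He therefore used the long run only to find the Bayes factors at a few points, which we call the *skeleton*. The rest of the surface came from a short run of size $n$, with control variates. The result is a sum of $n$ terms whose weights do not depend on $h$, add up to one, and reproduce the long-run values on the skeleton.

For a fixed skeleton the error of this estimate is of order $n^{-1/2}$, so speed is bought with precision. Two questions remain. How small can $n$ be if essentially no precision is to be lost? And how should the skeleton be chosen? Doss regarded the second as very difficult, and suggested adding points in regions where the estimate is poor.

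To see what is involved, consider a hierarchical model in which $\theta$ contains $m$ random effects whose distribution depends on $h$. Then $\log\nu_h(\theta)$ is a sum of $m$ terms, and it varies over $\mathcal H$ by an amount $M$ that is typically of order $m$. The Bayes factors can range over a factor exponential in $M$, so the error that matters is relative error. Approximating each $Y_i$ by a polynomial in $h$ shows that order $\{M+\log(1/\epsilon)\}^d$ points give relative error $\epsilon$. Global interpolation of $\log\hat B$ does not obviously help, since this function can bend sharply within a distance $1/M$.

We prove the following.

1. For priors that are analytic in $h$, the worst-case size of the smallest adequate subsample is of exact order
$$
K=\{L(M+L)\}^{d/2},\qquad L=\log(1/\epsilon). \tag{1.2}
$$
The exponent of $M$ is $d/2$, and the dimension of $\theta$ enters only through $M$.

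2. This order is attained by repeatedly adding the worst-fitted hyperparameter value to the skeleton, provided that the weights are kept nonnegative.

3. For natural exponential families of priors, the same procedure competes with every quadrature rule on every data set. It loses a factor depending only on $d$, when the competitor is held to relative error a fixed power of $\epsilon/N$.

Taking $\epsilon=1/N$, a subsample of size $O(\{(M+\log N)\log N\}^{d/2})$ retains the statistical precision of the entire run.

Section 2 describes the method and states the results. Section 3 applies them to two hierarchical models, Section 4 discusses earlier work and limitations, and the Appendix contains the proofs.

## 2. Compression of the Markov Chain Output

Throughout, $\mathcal H$ is a convex body, that is, a compact convex set with nonempty interior. We assume that the $Y_i$ are positive and that $0<\epsilon\le1/e$.

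A *rule* is a probability vector $w=(w_1,\ldots,w_N)$, and its *size* is the number of its nonzero entries. Its estimate and its *error* are

$$
\hat B_w(h)=\sum_{i=1}^N w_iY_i(h),\qquad \sup_{h\in\mathcal H}\left|\frac{\hat B_w(h)}{\hat B(h)}-1\right|.
$$

A rule is *calibrated* on a finite set $\mathcal S$ if $\hat B_w=\hat B$ on $\mathcal S$. By Carathéodory's theorem there is always a calibrated rule of size at most $|\mathcal S|+1$. For fixed $\mathcal S$, one can be computed in time linear in $N$ (Litterer and Lyons (2012)).

Fix a bounded open set $U\subset\mathbb C^d$ containing $\mathcal H$. We refer to two conditions.

**A1** For real $h\in U$ we have $Y_i(h)=c(h)u_i\exp\{g_i(h)\}$, where $c(h)>0$ and $u_i>0$. Each $g_i$ is holomorphic on $U$, is real at real points, and satisfies $|g_i|\le M$, where $M\ge1$.

**A2** For $h\in\mathcal H$ we have $\nu_h(\theta)=c(h)\nu_0(\theta)\exp\{h'T(\theta)\}$, for some statistic $T$ with values in $\mathbb R^d$.

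Condition A1 concerns the priors only at the sampled points. Neither condition restricts the likelihood or the dependence among the draws. The letters $C$ and $c_0$ denote positive constants depending only on $\mathcal H$ and $U$, and $C_d$ denotes one depending only on $d$. Their values may change from line to line.

### 2.1. A skeleton that determines the surface

**Theorem 1.** *Under A1 there is a set $\mathcal S$ of at most $CK$ real points of $U$ such that every rule calibrated on $\mathcal S$ has error at most $\epsilon$. In particular, some rule of size at most $CK+1$ has error at most $\epsilon$. Given $M$ and the function $c$, the set $\mathcal S$ can be determined from the values of $\hat B$ at no more than $CK\log(2M)$ adaptively chosen points.*

Thus exactness on the skeleton, together with positivity of the weights, forces accuracy everywhere. The surface on a grid of $G$ points can be obtained from $CK\{N\log(2M)+G\}$ evaluations of the $Y_i$, as against $NG$ for (1.1). With $\epsilon=1/N$, any limit law for $N^{1/2}(\log\hat B-\log B)$, pointwise or in the supremum norm, also holds for the compressed estimate.

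Posterior expectations can be preserved too. If $f>0$, the functions $f(\theta_i)Y_i$ satisfy A1, and one rule can be calibrated for both sums.

### 2.2. Lower bounds

An *$n$-point formula* is a function $\sum_{j=1}^n w_j\nu_h(\vartheta_j)$, with arbitrary real weights and arbitrary points $\vartheta_j$ in the parameter space.

**Theorem 2.**

(a) *For every $M\ge1$ and $\epsilon\le1/e$, there are priors and an estimate (1.1) satisfying A1 such that every $n$-point formula within relative error $\epsilon$ of $\hat B$ on $\mathcal H$ has $n\ge c_0K$.*

(b) *Consider the model*
$$
y_j\mid\psi_j\ \overset{\rm indep}{\sim}\ \mathcal N_d(\psi_j,I),\qquad \psi_j\ \overset{\rm i.i.d.}{\sim}\ \mathcal N_d(h,I),\qquad j=1,\ldots,m. \tag{2.1}
$$
*For every data set, every $n$-point formula within relative error $\epsilon$ of the true surface $B$ on $\mathcal H$ has $n\ge c_0(mL)^{d/2}$.*

(c) *For every $M\ge1$ and $\epsilon\le c_0$, there is a collection of estimates (1.1) satisfying A1, with common priors and draws, that has the following property. Any list of functions containing an approximation of relative error $\epsilon$ to each of them has at least $\exp(c_0KL)$ members.*

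By (c), a summary of any kind, such as a spline, needs order $K$ numbers of $L$ bits each in the worst case.

### 2.3. Greedy choice of the skeleton

The following procedure needs no knowledge of $M$ or of the form of the priors. Start with $\mathcal S$ empty.

1. Choose any rule $w$ of size at most $|\mathcal S|+1$ that is calibrated on $\mathcal S$.
2. If its error is at most $\epsilon$, stop. Otherwise add to $\mathcal S$ a point of $\mathcal H$ at which $|\hat B_w/\hat B-1|$ is largest, and return to Step 1.

Let $n_{\rm gr}$ be the size of the final rule. The results below hold however the choices are made.

Under A2, for a positive function $F$, let $n^*(F,\delta)$ be the least $n$ for which there are $w_j\in\mathbb R$ and $t_j\in\mathbb R^d$ with

$$
\sup_{h\in\mathcal H}\left|\frac{c(h)\sum_{j=1}^n w_je^{h't_j}}{F(h)}-1\right|\le\delta .
$$

No formula with fewer than $n^*(F,\delta)$ points approximates $F$ to relative error $\delta$.

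**Theorem 3.** *Under either A1 or A2 the procedure stops.*

(a) *Under A1, $n_{\rm gr}\le CK$.*

(b) *Under A2, for every set of draws,*
$$
n_{\rm gr}\le C_d\,n^*\big(\hat B,(\epsilon/N)^{C_d}\big). \tag{2.2}
$$
*Moreover, in every dimension $n_{\rm gr}\le n_0(n_0+1)$, where $n_0=n^*\big(\hat B,\epsilon^2/(4N)^8\big)$.*

Part (b) requires no bound on $T$ and no regularity of the posterior. Its proof rests on a comparison between the numerical ranks of the posteriors and of their square roots (Proposition 1 in the Appendix).

The competitor may also be an oracle that knows the true surface.

**Theorem 4.** *Assume A2 and $0<B<\infty$ on $\mathcal H$. Suppose that $q$ is nonrandom, and that the average of the marginal densities of $\theta_1,\ldots,\theta_N$ is at most $2q\ell_y/m_{h_*}$. For $M\ge1$, let $\Omega$ be the event that $\hat B\ge B/2$ on $\mathcal H$ and $|(h-\tilde h)'T(\theta_i)|\le M$ for all $i$ and all $h,\tilde h\in\mathcal H$. Then, with probability at least $P(\Omega)-1/N$,*

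$$
n_{\rm gr}\le C_d\,n^*\big(B,\{\epsilon/(MN)\}^{C_d}\big).
$$

The condition on the marginals holds for stationary chains whenever the $b_s$ are fixed and $b_s\le2B(h_s)$. If the $b_s$ come from an independent run, we condition on that run.

## 3. Illustration

*Random effects with a $t$ distribution.* In the meta-analysis of Doss (2010), $\theta=(\psi_1,\ldots,\psi_m,\mu,\tau)$. The $\psi_j$ have a $t$ distribution with $v$ degrees of freedom, location $\mu$ and scale $\tau$. The precision $\gamma=\tau^{-2}$ has a gamma prior with shape and rate both equal to $\xi$. Let $h=(v,\xi)$ range over a compact rectangle in $(0,\infty)^2$, and put $x_j=(\psi_j-\mu)/\tau$. The part of the log prior that involves both $h$ and $\theta$ is

$$
g(h)=-\frac{v+1}{2}\sum_{j=1}^m\log(v+x_j^2)+\xi(\log\gamma-\gamma).
$$

This is not an exponential family, but $g$ is holomorphic for $\operatorname{Re}v>0$. For a small neighborhood $U$, Condition A1 holds with $M$ equal to a constant times the maximum over the draws of

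$$
m+\sum_j\log(1+x_j^2)+\gamma+|\log\gamma|.
$$

Hence $C(M+\log N)\log N$ draws reproduce the entire two-dimensional surface to relative error $1/N$. The polynomial bound of Section 1 is quadratic in $M$.

*Normal random effects.* In model (2.1), A2 holds with $T=\sum_j\psi_j$. The posterior distribution of $T$ under $\nu_h$ is $\mathcal N_d(t_0+mh/2,(m/2)I)$, where $t_0=\sum_jy_j/2$. Suppose that the chains are stationary, that they are run at points of $\mathcal H$, and that $1\le\log N\le m$. A union bound gives $\max_i|T(\theta_i)-t_0|\le Cm$ with probability at least $1-1/N$.

On this event A1 holds with $M=Cm$, so $n_{\rm gr}\le C(mL)^{d/2}$ for $L\le m$. By Theorem 2(b), a quadrature rule designed with full knowledge of the posterior needs the same order of points for relative error $e^{-L}$.

## 4. Discussion

Most later work on the problem of Doss (2010) concerns the sampling error of (1.1) and its relatives, or the choice of the posteriors to be sampled. See Buta and Doss (2011), Doss and Park (2018), Roy and Evangelou (2024), and Papaspiliopoulos, Stumpf-Fétizon and Weare (2026). For one-parameter Gibbs families, Štefankovič, Vempala and Vigoda (2009) used convexity to obtain a square-root saving in the length of a cooling schedule. Harris and Kolmogorov (2020) and Guo, Liu, Yang, Yin and Zhang (2026) bound the number of draws that must be generated, which grows like $\epsilon^{-2}$. Our results concern the number that must be kept.

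Reducing a sample by Carathéodory's theorem is an established technique, and polylogarithmic sizes are known for sufficiently smooth kernels. See Hayakawa, Oberhauser and Lyons (2022), Li, Dwivedi and Mackey (2024), and the survey of Liu, Mackey and Oates (2026). Those results control additive error over the unit ball of a Hilbert space. Random subsampling can give relative error, with sizes proportional to $\epsilon^{-2}$ (Langberg and Schulman (2010)).

For normal mixtures, approximation by moment matching was used by Ghosal and van der Vaart (2001). Ma, Wu and Yang (2024) found sharp orders in one dimension under $f$-divergences, with lower bounds obtained from moment matrices. Our lower bound uses the same classical rank principle. To our knowledge, the sharp order (1.2) for uniform relative error and the oracle inequalities of Theorems 3(b) and 4 are new.

The procedure in Section 2.3 is a relative-error version of the greedy recombination method of Lyons and McLeod (2022). Analyzing a greedy method through a triangular determinant follows DeVore, Petrova and Wojtaszczyk (2013). The exponent $d/2$ is that of polytope approximation (Dudley (1974)), and the last step in the proof of Theorem 1 adapts Dudley's construction. Lemma 1 is a functional form of the known bound on coverings by Macbeath regions (Arya, da Fonseca and Mount (2017)). We prove it with the log-Laplace change of variables of Klartag (2006). The geometry in Proposition 1 is related to the cap coverings of Bárány and Larman (1988).

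The results have several limitations.

- Compression does not reduce the Monte Carlo error of the long run, and our skeletons do not say where the chains should be run.
- The constants grow quickly with $d$, and we have not studied the method numerically.
- Theorem 1 counts evaluations. It does not bound the geometric computation that turns them into a skeleton, although that computation involves neither $N$ nor $G$.
- Step 2 of the greedy procedure searches over all of $\mathcal H$. For large $N$ it is better applied to the output of Theorem 1, which is again of the form (1.1).
- The oracle inequalities hold the competitor to a smaller error. Replacing $\epsilon$ by a fixed power changes (1.2) only by a constant factor, but for a particular surface it can matter more.

## Appendix: Proofs

Let $Q=[-1,1]^d$. We use John's theorem: every convex body contains an ellipsoid whose dilation by $d$ about its center contains the body, and $\sqrt d$ suffices for symmetric bodies. For a symmetric convex body $W$ with polar $W^\circ$, it follows that $\operatorname{vol}(W)\operatorname{vol}(W^\circ)\ge1/C_d$, and that $A_0Q\subset W\subset dA_0Q$ for some matrix $A_0$. We also use the Rogers–Shephard inequality, $\operatorname{vol}(S-S)\le4^d\operatorname{vol}(S)$ for compact convex $S$. See Schneider (2014).

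### A.1. Two lemmas on local approximation

Fix $0<\rho\le1$ such that $U$ contains all complex points within distance $2\rho$ of $\mathcal H$. Let $\mathcal H^+$ be the set of real points within distance $\rho$ of $\mathcal H$. Under A1, Cauchy's estimates bound the first two derivatives of $g_i$ by $CM$ at complex points within distance $\rho$ of $\mathcal H$.

A factor common to all the $Y_i$ affects neither errors nor calibration. We may therefore divide them by $c(h)$ and multiply them by $\exp(CM\sum_jh_j^2)$. After this there is an $M_1\le CM$ with two properties.

- Each $\log Y_i$ is convex on $\mathcal H^+$, with gradient of norm at most $M_1$. The same is then true of every $\log\hat B_w$.
- For $a\in\mathcal H$ and complex $|\zeta|\le\rho$, the value $\log Y_i(a+\zeta)$ differs from its first-order expansion at $a$ by at most $M_1|\zeta|^2$.

We use this normalization in the proofs of Theorems 1 and 3(a). Put $R=1+M_1/L$, so that $R^{d/2}L^d\le CK$.

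**Lemma 1.** *Let $\phi:\mathbb R^d\to\mathbb R$ be convex and $R$-Lipschitz. Then $\mathcal H$ is covered by at most $CR^{d/2}$ cells $a+AQ$, with $a\in\mathcal H$ and $A$ invertible, such that*

(i) *$|Az|\le\rho R^{-1/2}$ for all complex $z$ with $\|z\|_\infty\le2$;*

(ii) *$\phi$ is within $1$ of an affine function on $a+2AQ$.*

*Proof.* Let $\phi_1(x)=\phi(x)+R(1+|x|^2)^{1/2}$, which is convex and $2R$-Lipschitz. Define

$$
\begin{aligned}
W_a&=\{v:\phi_1(a+v)+\phi_1(a-v)-2\phi_1(a)\le1\},\\
P_a&=\{p:\phi_1(x)\ge\phi_1(a)+p'(x-a)-1\text{ for all }x\}.
\end{aligned}
$$

Each $W_a$ is a symmetric convex body. For $a\in\mathcal H$, the second difference of the added term is at least $R\min(|v|^2,|v|)/C$, so $W_a$ lies in a ball of radius $CR^{-1/2}$. The second difference of $\phi$ is at most that of $\phi_1$, so on $a+W_a$ the function $\phi$ is within $1$ of a supporting affine function at $a$.

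Take a subgradient $p_0$ of $\phi_1$ at $a$, and put $D(v)=\phi_1(a+v)-\phi_1(a)-p_0'v\ge0$ and $S=\{D\le1/2\}$. If $\xi\in S^\circ$, then $D(v)\ge(\xi'v-1)/2$ for all $v$. This is clear when $\xi'v\le1$. Otherwise, for $1\le t<\xi'v$ we have $v/t\notin S$, and so $D(v)\ge tD(v/t)>t/2$. Hence $p_0+S^\circ/2\subset P_a$. Also $S\cap(-S)\subset W_a$, which gives $W_a^\circ\subset S^\circ-S^\circ$. The two volume inequalities above now yield

$$
1/\operatorname{vol}(W_a)\le C_d\operatorname{vol}(P_a). \tag{A.1}
$$

The convex conjugate $\phi_1^*$ is bounded below and is infinite outside the ball of radius $2R$. Let $\Phi(a)=\log\int\exp\{a'p-\phi_1^*(p)\}\,dp$. The exponent is at most $\phi_1(a)$ everywhere, and at least $\phi_1(a)-1$ on $P_a$. The corresponding probability density is therefore at most $e/\operatorname{vol}(P_a)$, and its entropy is at least $\log\operatorname{vol}(P_a)-1$.

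The covariance matrix of this density is $\nabla^2\Phi(a)$. The normal law maximizes entropy for a given covariance, so $\operatorname{vol}(P_a)^2\le C_d\det\nabla^2\Phi(a)$. The map $\nabla\Phi$ is injective with values in the ball of radius $2R$, so $\int\det\nabla^2\Phi\le C_dR^d$. By (A.1) and the Cauchy–Schwarz inequality,

$$
\int_{\mathcal H^+}\frac{da}{\operatorname{vol}(W_a)}\le CR^{d/2}. \tag{A.2}
$$

Next, $0\le D\le1$ on $W_a$. If $b\in a+W_a/2$ and $v\in W_a/2$, the second difference of $\phi_1$ at $b$ with step $v$ is thus at most $2$. Halving the step gives $W_a/4\subset W_b$. If $b\in a+W_a/8$, it follows that $a\in b+W_b/2$, and we can exchange the roles of $a$ and $b$. Therefore

$$
W_a/4\subset W_b\subset4W_a\qquad\text{for }b\in a+W_a/8. \tag{A.3}
$$

Fix a small constant $\eta\le1/8$, and take a maximal family of disjoint sets $a+\eta W_a$ with $a\in\mathcal H$. They lie in $\mathcal H^+$, and by (A.3) each contributes at least $(\eta/4)^d$ to (A.2). So there are at most $CR^{d/2}$ of them.

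For any $h\in\mathcal H$, the set $h+\eta W_h$ meets some member $a+\eta W_a$. By (A.3), $W_h\subset16W_a$, and so $h\in a+17\eta W_a$. Choose $A_0$ with $A_0Q\subset W_a\subset dA_0Q$ and put $A=17\eta dA_0$. These cells cover $\mathcal H$, and (i) and (ii) hold when $\eta$ is small enough. $\square$

For a cell $a+AQ$, let $\lambda$ be a real affine function with $|L\phi(a+Ax)-\lambda(x)|\le L$ on $2Q$. Put

$$
F_w(z)=e^{-\lambda(z)}\hat B_w(a+Az),
$$

and write $F$ for the same function formed from $\hat B$.

**Lemma 2.** *For every rule $w$ and integer $r\ge0$, there is a polynomial of degree at most $r$ that differs from $F_w$ on $Q$ by at most*
$$
2^{-r}e^{2L}\max_{v\in\{-2,2\}^d}F_w(v).
$$

*Proof.* By Lemma 1(i), on the polydisc $\|z\|_\infty\le2$ the function $\log Y_i(a+Az)-\lambda(z)$ is within $M_1/R\le L$ of an affine function $l_i(z)$ with real coefficients. Hence

$$
|F_w(z)|\le e^L\sum_iw_i\exp\{l_i(\operatorname{Re}z)\}.
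$$

Because $w_i\ge0$, the sum is convex in $\operatorname{Re}z\in2Q$. It is largest at a vertex $v$, where it is at most $e^LF_w(v)$. So $|F_w|\le e^{2L}\max_vF_w(v)$ on the polydisc. For $x\in Q$, apply Cauchy's estimates to $\zeta\mapsto F_w(\zeta x)$ on $|\zeta|\le2$. They show that the Taylor polynomial of degree $r$ has the stated accuracy. $\square$

### A.2. Proof of Theorem 1

Let $f=L^{-1}\log\hat B$. Let $\phi$ be any convex $R$-Lipschitz function on $\mathbb R^d$ with $|\phi-f|\le2$ on $\mathcal H^+$, and take the cells of Lemma 1. For each cell, put into $\mathcal S$ the vertices of $a+2AQ$ and the image in $a+AQ$ of the product grid of $(r+1)^d$ Chebyshev nodes.

On $2Q$ we have $e^{-3L}\le F\le e^{3L}$. If $w$ is calibrated on $\mathcal S$, then $F_w=F$ at the vertices. By Lemma 2, $F_w-F$ is then within $\beta=2^{1-r}e^{5L}$ on $Q$ of a polynomial of degree at most $r$. Since $F_w-F$ vanishes at the nodes, this polynomial is bounded by $\beta$ there.

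The Lebesgue constant of $r+1$ Chebyshev nodes is at most $r+1$, so the polynomial is bounded by $(r+1)^d\beta$ on $Q$. Therefore

$$
|F_w/F-1|\le\{1+(r+1)^d\}2^{1-r}e^{8L}\quad\text{on }Q.
$$

For $r=\lceil CL\rceil$ this is at most $\epsilon$, and $|\mathcal S|\le CR^{d/2}L^d\le CK$.

It remains to find $\phi$ from values of $f$. Let

$$
E(z)=\min_{x\in\mathcal H^+}\{f(x)+R|x-z|^2/2\}.
$$

Fix $x\in\mathcal H^+$ and put $z_x=x+\nabla f(x)/R$. Bounding $f$ below by its tangent plane at $x$ gives

$$
f(x)-R|z-z_x|^2/2\ \le\ E(z)-R|x-z|^2/2\ \le\ f(x).
$$

Let $z$ range over an $R^{-1/2}$-net, with at most $CR^{d/2}$ points, of the unit neighborhood of $\mathcal H^+$. The maximum of the middle term over the net is within $1/2$ of $f(x)$. Knowing each $E(z)$ to within $1/2$ thus gives a function $\tilde f$ with $|\tilde f-f|\le1$ on $\mathcal H^+$. Any convex $R$-Lipschitz $\phi$ within $1$ of $\tilde f$ there will serve. One exists, namely $x\mapsto\min_{h\in\mathcal H^+}\{f(h)+R|x-h|\}$.

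The minimum of a continuous convex function on a convex body can be found to within a fraction $\delta\le1/2$ of its range from $C_d\log(1/\delta)$ function values (Protasov (1996)). Here the range is at most $CR$. In total we need $CR^{d/2}\log(2R)\le CK\log(2M)$ values. $\square$

### A.3. Proof of Theorem 2

If $\tilde Z(h)=\sum_{l=1}^nw_le^{h't_l}$ and $Z>0$, then for any points $h_j$,

$$
\operatorname{rank}\left[\frac{\tilde Z((h_j+h_k)/2)}{\{Z(h_j)Z(h_k)\}^{1/2}}\right]_{j,k}\le n, \tag{A.4}
$$

because each term contributes a matrix of rank at most one.

*Part (b).* Let $Z(h)=\exp(h't_0+\sigma^2|h|^2/2)$ and $s^2=d\pi^2/L$. Inside a fixed cube in $\mathcal H$, take a cubic lattice of spacing $2s/\sigma$ with at least $c_0(\sigma^2L)^{d/2}$ points $h_j$, indexed by integer vectors. With $Z$ in the numerator, the matrix in (A.4) is $\Gamma_{jk}=\exp(-s^2|j-k|^2/2)$. By Poisson summation,

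$$
J(\omega):=\sum_{j\in\mathbb Z}e^{-s^2j^2/2}e^{ij\omega}=\frac{\sqrt{2\pi}}s\sum_{k\in\mathbb Z}e^{-(\omega+2\pi k)^2/(2s^2)}.
$$

Pairing $k$ with $-k$ gives $J(\omega)\ge e^{-\pi^2/(2s^2)}J(0)$ for $|\omega|\le\pi$. Now $\Gamma$ is a principal submatrix of the convolution operator with symbol $\prod_lJ(\omega_l)$. Consequently

$$
\lambda_{\min}(\Gamma)\ge\epsilon^{1/2}J(0)^d,\qquad \sum_k\Gamma_{jk}\le J(0)^d. \tag{A.5}
$$

If $|\tilde Z/Z-1|\le\epsilon$, the matrix in (A.4) differs from $\Gamma$ by at most $\epsilon\Gamma_{jk}$ in each entry, and so by at most $\epsilon J(0)^d$ in operator norm. It is therefore nonsingular, and

$$
n\ge c_0\{\sigma^2\log(1/\epsilon)\}^{d/2}. \tag{A.6}
$$

This argument is valid for all $\epsilon\in(0,1)$. In model (2.1), $B/c$ is a constant multiple of such a $Z$ with $\sigma^2=m/2$, which proves (b).

*Part (a) when $L\le M$.* Take the priors $\mathcal N_d(h,I)$, so that $T(\theta)=\theta$. Write $e^{\sigma^2|h|^2/2}$ as the integral of $e^{h'\theta}$ against $\mathcal N_d(0,\sigma^2I)$, with $\sigma^2=c_1M$. Restrict the integral to $|\theta|\le M/\sup_{z\in U}|z|$.

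The tilted law is $\mathcal N_d(\sigma^2h,\sigma^2I)$. For a small constant $c_1$, the normal tail bound shows that the fraction discarded is at most $e^{-M}/4\le\epsilon/4$ for all $h\in\mathcal H$. Replace the remaining integral by a Riemann sum of relative error at most $\epsilon/4$. For a suitable $q$, this sum times $c(h)$ is an estimate (1.1) satisfying A1. A formula within relative error $\epsilon$ of it gives an exponential sum within relative error $2\epsilon$ of $e^{\sigma^2|h|^2/2}$. Since $\log\{1/(2\epsilon)\}\ge(1-\log2)L$, (A.6) gives $n\ge c_0K$.

*Part (a) when $L>M$.* Choose a cube $x_0+aQ\subset\mathcal H$. For $j\in\{1,\ldots,r\}^d$ let $\chi_j(h)=\cos\{\pi j'(h-x_0)/a\}$. There is a constant $C_0$ such that $|\chi_j|\le e^{C_0r}$ on $U$. On this finite parameter space take

$$
\nu_h(j)=c(h)\{1+\tfrac12e^{-C_0r}\chi_j(h)\},
$$

where $c(h)$ normalizes. Let the sample contain each of the $N=r^d$ points once, and let $q=1$. Then A1 holds and $\hat B/c\le3/2$.

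On the cube, the $\chi_j$ are orthogonal to each other and to constants, and have mean square $1/2$. Suppose that a formula omits the point $j$. Divide its difference from $\hat B$ by $c$, multiply by $\chi_j$, and average over the cube. The result has absolute value $e^{-C_0r}/(4N)$, so the relative error is at least $e^{-C_0r}/(6N)$.

Take $r=\lfloor L/\{2(C_0+d+2)\}\rfloor$. If $r\ge1$, then $6Ne^{C_0r}\le\epsilon^{-1/2}$, so no point can be omitted and $n\ge r^d\ge c_0K$. If $r=0$, then $K$ is bounded and it is enough that $n\ge1$ in any example.

*Part (c).* For $L\le M$, use the lattice of part (b) with $\sigma^2=c_1M$, the priors $\mathcal N_d(h,I)$, and the draws $\theta_j=\sigma^2h_j/4$. For $u\in[1,2]^N$, choose $q$ so that, up to a common function of $h$,

$$
Y_j(h)=u_j\exp(-\sigma^2|h-h_j|^2/8).
$$

A1 holds if $c_1$ is small, and the values of $\sum_jY_j$ on the lattice form the vector $\Gamma u$. If the surfaces for $u$ and $\tilde u$ share an approximation, then $\|\Gamma(u-\tilde u)\|_\infty\le4\epsilon J(0)^d$. By (A.5), $|u-\tilde u|\le4(N\epsilon)^{1/2}$.

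For $L>M$, multiply the terms in the trigonometric example by $u_j\in[1,2]$. Here $r\ge1$ because $\epsilon$ is small. A shared approximation forces $|u_j-\tilde u_j|\le24Ne^{C_0r}\epsilon\le4\epsilon^{1/2}$, and the same bound follows.

In both cases $N\ge c_0K$. A ball of radius $4(N\epsilon)^{1/2}$ in $\mathbb R^N$ has volume at most $(17\epsilon^{1/2})^N$. So the list has at least $(17\epsilon^{1/2})^{-N}\ge\exp(c_0KL)$ members. $\square$

### A.4. Proof of Theorem 3(a)

**Lemma 3.** *Let $E$ be a $k\times k$ matrix with entries bounded by $1$ and $|\det E|\ge\beta^k$, where $0<\beta\le1$. Every matrix of rank at most $k/2$ differs from $E$ in some entry by at least $\beta^2/k^2$.*

*Proof.* Let $\delta$ be the largest difference. We may assume $\delta<1$. All singular values of $E$ are at most $k$, and at least $k/2$ of them are at most $k\delta$. Hence $\beta^k\le k^k\delta^{k/2}$. $\square$

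Let $h_t$ be the $t$th point added by the procedure, and let $w^{(t)}$ be the rule that led to it, with error $\epsilon_t>\epsilon$. Put

$$
e_t=(\hat B_{w^{(t)}}/\hat B-1)/\epsilon_t .
$$

Then $|e_t|\le1$ on $\mathcal H$, $|e_t(h_t)|=1$, and $e_t(h_s)=0$ for $s<t$. Any $2D$ of the steps thus give a triangular matrix $[e_t(h_s)]$ with determinant $\pm1$. Lemma 3 yields the following statement, for $D\ge1$.

**(G)** *Suppose that on a set $\mathcal H'\subset\mathcal H$, each $e_t$ is at uniform distance less than $1/(4D^2)$ from one fixed space of functions of dimension at most $D$. Then fewer than $2D$ of the points $h_t$ lie in $\mathcal H'$.*

Now assume A1 and apply Lemma 1 to

$$
\phi(x)=L^{-1}\min_{h\in\mathcal H}\{\log\hat B(h)+M_1|x-h|\}.
$$

This function is convex and $R$-Lipschitz. We have $\hat B\le e^{L\phi}$ on $\mathcal H^+$, with equality on $\mathcal H$. Since $\hat B_{w^{(t)}}\le(1+\epsilon_t)\hat B$ on $\mathcal H$ and $\log\hat B_{w^{(t)}}$ is $M_1$-Lipschitz, also $\hat B_{w^{(t)}}\le(1+\epsilon_t)e^{L\phi}$ on $\mathcal H^+$.

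Fix a cell. At the vertices of $2Q$ we have $F\le e^L$ and $F_{w^{(t)}}\le(1+\epsilon_t)e^L$. On the part of the cell inside $\mathcal H$ we have $F\ge e^{-L}$. By Lemma 2, on that part $e_t$ is within

$$
2^{-r}e^{4L}(2+\epsilon_t)/\epsilon_t\le3\cdot2^{-r}e^{5L}
$$

of a function $P/F$, where $P$ is a polynomial of degree at most $r$. These functions form a space of dimension at most $D=(r+1)^d$. For $r=\lceil CL\rceil$, statement (G) applies. Summing over the cells, at most $CR^{d/2}L^d\le CK$ points are added. $\square$

### A.5. Proof of Theorem 3(b)

For a map $p:\mathcal H\to\mathbb R^N$, let $\operatorname{rk}_\alpha(p)$ be the least dimension of a subspace that is within $\alpha$ of every $p(h)$ in the maximum norm. Define

$$
p_i(h)=\frac{Y_i(h)}{\sum_jY_j(h)},\qquad s_i(h)=p_i(h)^{1/2}.
$$

Then $\hat B_w/\hat B-1=\sum_i(Nw_i-1)p_i$, and $\sum_i|Nw_i-1|\le2N$. So every $e_t$ is within $2N\alpha/\epsilon$ of a fixed space of dimension at most $\operatorname{rk}_\alpha(p)\le N$. By (G), the procedure stops and

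$$
n_{\rm gr}\le2\operatorname{rk}_\alpha(p),\qquad\alpha=\epsilon/(9N^3). \tag{A.7}
$$

A short exponential sum controls the rank of the square roots.

**Lemma 4.** *Let $Z(h)=\int e^{h'T}d\mu$ be finite and positive on $\mathcal H$, and put $S_h=e^{h'T/2}/Z(h)^{1/2}$. If an exponential sum with $n$ terms is within relative error $\delta$ of $Z$ on $\mathcal H$, then all the $S_h$ are within $2(n+1)\delta^{1/2}$ of one subspace of $L^2(\mu)$ of dimension at most $n$.*

*Proof.* We have $\langle S_h,S_{\tilde h}\rangle=Z((h+\tilde h)/2)/\{Z(h)Z(\tilde h)\}^{1/2}\in(0,1]$. By (A.4), the Gram matrix of any $n+1$ of these vectors is within $\delta$, entry by entry, of a singular matrix. Its least eigenvalue is thus at most $(n+1)\delta$. A unit eigenvector has a coordinate of size at least $(n+1)^{-1/2}$, so one of the vectors is within $(n+1)\delta^{1/2}$ of the span of the others.

Let $V$ be the supremum of the $n$-dimensional volumes spanned by $n$ of the $S_h$. If $V=0$ there is nothing to prove. Otherwise, any $n+1$ of them span a volume of at most $(n+1)\delta^{1/2}V$. The span of $n$ vectors with volume at least $V/2$ therefore has the required property. $\square$

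The main step is to pass from $s$ to $p$ without squaring the dimension.

**Proposition 1.** *Under A2, for $0<\alpha\le1/(2N)$,*
$$
\operatorname{rk}_\alpha(p)\le C_d\operatorname{rk}_{\alpha^{C_d}}(s).
$$

*Proof.* The constants $C_1,\ldots,C_4$ below depend only on $d$. Write $p_i=\alpha^{f_i}$, so that $s_i=\alpha^{f_i/2}$. Under A2, each $f_i$ is continuous, convex and nonnegative on $\mathcal H$, and each difference $f_j-f_i$ is affine. Discard the indices with $\min f_i>1$, since those coordinates of $p$ may be approximated by zero.

*Step 1: ellipsoids.* Let $E_i$ be the John ellipsoid of the convex body $\{h\in\mathcal H:f_i(h)\le2\}$. Let $o_i$ be its center and $E_i(t)$ its dilation by $t$ about $o_i$. For affine $l$, put $\|l\|_i=\max_{E_i}|l|$. Then $|l|\le t\|l\|_i$ on $E_i(t)$ for $t\ge1$.

Let $\lambda\ge1$. Shrinking $\{f_i\le\lambda\}$ by the factor $\lambda$ toward a minimizer of $f_i$ takes it into $\{f_i\le2\}\subset E_i(d)$. Hence

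$$
\{f_i\le\lambda\}\subset E_i(2d\lambda). \tag{A.8}
$$

Order the indices so that $\operatorname{vol}(E_i)$ is nonincreasing. We claim that

$$
j\ge i\text{ and }f_j\le\lambda\text{ on }E_i\quad\Longrightarrow\quad E_j\subset E_i\big(2(2d\lambda)^d\big). \tag{A.9}
$$

Indeed, $E_i\subset E_j(t)$ with $t=2d\lambda$, by (A.8). Use coordinates in which $E_j$ is the unit ball. The semiaxes of $E_i$ are at most $t$ and have product at least $1$, so each is at least $t^{1-d}$. The center of $E_i$ is within $t$ of the origin, and (A.9) follows.

*Step 2: clusters.* Make the first unassigned index $i$ a *leader*. Its cluster $I_i$ consists of all unassigned $j$ with $\|f_j-f_i\|_i\le1$. Repeat until every index is assigned.

For $j\in I_i$ we have $j\ge i$ and $f_j\le3$ on $E_i$. By (A.8) and (A.9), there is a $C_1\ge1$ such that for all $\lambda\ge1$,

$$
j\in I_i,\ f_j(h)\le\lambda\quad\Longrightarrow\quad h\in E_i(C_1\lambda)\ \text{ and }\ f_i(h)\le(C_1+1)\lambda. \tag{A.10}
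$$

*Step 3: the rank within a cluster.* Put $\beta=\alpha^{C_1+3}$. Apply Gaussian elimination to the array $s_j(x)$, with rows $j\in I_i$ and columns $x\in E_i(1/2)$. Pivot on an entry of absolute value greater than $\beta$ for as long as one remains. This ends after $r_i\le|I_i|$ steps. All columns are then within $\beta$ of a space $V_i$ of dimension $r_i$. The submatrix formed by the pivot rows and columns has determinant at least $\beta^{r_i}$ in absolute value.

Outside $E_i(C_1)$, the coordinates $p_j$ with $j\in I_i$ are below $\alpha$, by (A.10). Cover $E_i(C_1)$ by at most $C_2$ sets $b+(E_i-o_i)/4$ with $b\in E_i(C_1)$. A point $h\in\mathcal H$ in such a set has the form $h=b+(x-o_i)/2$ with $x\in E_i(1/2)$. Since $l_j=f_j-f_i$ is affine,

$$
f_j(h)=\{f_i(h)-\tfrac12f_i(x)\}+\{l_j(b)-\tfrac12l_j(o_i)\}+\tfrac12f_j(x).
$$

The first bracket does not depend on $j$ and is at least $-1$. The second depends only on $j$ and $b$, and is at least $-C_1-1$.

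Thus $(p_j(h))_{j\in I_i}$ is obtained from $(s_j(x))_{j\in I_i}$ by applying a scalar and a diagonal matrix $D_b$, whose product has entries at most $\alpha^{-C_1-2}$. It is therefore within $\alpha$ of $D_bV_i$. Adding these spaces over $b$ and over the clusters gives

$$
\operatorname{rk}_\alpha(p)\le C_2\sum_ir_i. \tag{A.11}
$$

*Step 4: few later clusters are visible on $E_i(1/2)$.* Put $\lambda=4C_1+16$ and $\Lambda=(C_1+1)\lambda$. Say that a leader $k>i$ *interferes* with the leader $i$ if $f_j(x)\le\lambda$ for some $j\in I_k$ and $x\in E_i(1/2)$.

In that case $f_k(x)\le\Lambda$ by (A.10). The affine function $f_k-f_i+2$ is nonnegative on $E_i$ and is at most $\Lambda+2$ at $x$. For a nonnegative affine function on $E_i$, the maximum is at most four times the value at any point of $E_i(1/2)$. Hence

$$
\|f_k-f_i\|_i\le4\Lambda+8,\qquad f_k\le4\Lambda+8\ \text{ on }E_i .
$$

By (A.9), $E_k\subset E_i(C_3)$, so that $\|\cdot\|_k\le C_3\|\cdot\|_i$.

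If leaders $k<k'$ both interfere with $i$, then $\|f_{k'}-f_k\|_k>1$ by the construction of the clusters, and so $\|f_{k'}-f_k\|_i>1/C_3$. The functions $f_k-f_i$ thus form a separated subset of a bounded ball in a normed space of dimension $d+1$. By comparing volumes, at most $C_4$ leaders interfere with $i$.

*Step 5: the ranks add.* Color the leaders from last to first with $C_4+1$ colors, so that none interferes with another of its own color. For some color, the sum $r$ of the $r_i$ is at least $\sum_ir_i/(C_4+1)$. We may assume $r\ge1$, and clearly $r\le N$.

Form the $r\times r$ matrix $[s_j(x)]$ from the pivot rows and columns of the clusters of that color. An entry whose row belongs to a later cluster than its column is at most $\alpha^{\lambda/2}=\beta^2\alpha^2$. Set these entries to zero. The resulting matrix is block triangular, has entries in $[0,1]$, and has determinant at least $\beta^r$ in absolute value.

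If $\operatorname{rk}_{\alpha^{\lambda/2}}(s)\le r/2$, this matrix would be within $2\beta^2\alpha^2<\beta^2/r^2$, entry by entry, of one of rank at most $r/2$. That contradicts Lemma 3. So $r<2\operatorname{rk}_{\alpha^{\lambda/2}}(s)$, and (A.11) completes the proof. $\square$

To prove the theorem, give the index $i$ the mass $\hat\mu_i=\nu_0(\theta_i)/\{Nq(\theta_i)\}$. In Lemma 4 we then have $Z=\hat B/c$ and $s_i(h)=\hat\mu_i^{1/2}S_h(\theta_i)$. Since $n^*(\hat B,\delta)\le N$, the lemma gives

$$
\operatorname{rk}_{4N\delta^{1/2}}(s)\le n^*(\hat B,\delta).
$$

Together with (A.7) and Proposition 1, this proves (2.2).

For the last assertion, suppose that $s(h)$ is within $\eta\le1$ of a vector $v$ in a space of dimension $n_0$. Then $p(h)$ is within $3\eta$ of the coordinatewise square of $v$. These squares lie in a space of dimension at most $n_0(n_0+1)/2$. For $\delta=\epsilon^2/(4N)^8$ and $\eta=4N\delta^{1/2}$, we have $3\eta\le\epsilon/(9N^3)$, so (A.7) applies. $\square$

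### A.6. Proof of Theorem 4

Let $\alpha$ be as in (A.7), and let $\alpha_1=\alpha^{C_d}$ with the exponent of Proposition 1. Put $\delta=\{\epsilon/(MN)\}^{C_d'}$, where $C_d'$ will be chosen large, and $n=n^*(B,\delta)$. Since $n_{\rm gr}\le N$, we may assume $n<N$. It suffices to show that $\operatorname{rk}_{\alpha_1}(s)\le n$ with the stated probability.

Apply Lemma 4 to $d\mu=\nu_0\ell_y\,d\theta/m_{h_*}$, for which $Z=B/c$. It gives a space $V$ of dimension at most $n$ and functions $v_h\in V$ with $\int(S_h-v_h)^2d\mu\le4N^2\delta$. The assumption on the marginals implies $E\sum_i\hat\mu_if(\theta_i)\le2\int f\,d\mu$ for every $f\ge0$.

Let $\zeta=\alpha_1/(2M)$. Let $\mathcal G\subset\mathcal H$ be a $\zeta$-net in the norm with unit ball $\mathcal H-\mathcal H$, with $|\mathcal G|\le(3/\zeta)^d$. By Markov's inequality, with probability at least $1-1/N$,

$$
\sum_{h\in\mathcal G}\sum_i\hat\mu_i\{S_h(\theta_i)-v_h(\theta_i)\}^2\le8|\mathcal G|N^3\delta .
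$$

Suppose that this event and $\Omega$ both occur. We have $s_i(h)=\hat\mu_i^{1/2}S_h(\theta_i)\{B(h)/\hat B(h)\}^{1/2}$. So for $h\in\mathcal G$, the vector $s(h)$ is within $(16|\mathcal G|N^3\delta)^{1/2}$ of the space $\{(\hat\mu_i^{1/2}v(\theta_i))_i:v\in V\}$. This distance is at most $\alpha_1/2$ when $C_d'$ is large enough.

Finally, on $\Omega$, moving $h$ to its nearest net point changes each $\log s_i(h)$ by at most $M\zeta$. Since $s_i\le1$, it changes $s_i(h)$ by at most $M\zeta=\alpha_1/2$. Hence $\operatorname{rk}_{\alpha_1}(s)\le n$. $\square$
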